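# Temperature Share: A Communication Law for Anchored Tree Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree routers for mixture-of-experts (MoE) layers let each subtree of experts be stored on one device. We ask how often a token is nevertheless sent to several devices. For the mean-anchored linear router of BRANCH-MoE with log-concave inputs, one ratio governs the answer. Define the *temperature* of a gate as the reciprocal of the standard deviation of its logit over the traffic it receives. Let $\rho$ be the share of a path's total temperature that lies above the device boundary. For two devices, top-2 routing and confident gates, we prove that a token contacts both devices with probability between $c\rho/\log(\mathrm e/\rho)$ and $C\rho\log(\mathrm e/\rho)$. The constants do not depend on the dimension, the depth, the input law or the learned directions, and both logarithms are necessary. We extend the bounds to many devices and top-$K$ routing. In particular, sharpening all gates together does not remove communication. With equal temperatures, $E$ experts, $P$ devices and fixed $K\ge2$, the probability stays at $\log P/\log E$ up to a factor $O(\log\log E)$, however sharp the gates become.

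## 1 Introduction

A sparse MoE layer sends each token to $K$ of its $E$ experts (Shazeer et al., 2017). In a distributed layer, every device holding one of these experts must receive a copy of the token. BRANCH-MoE (Fu et al., 2026) arranges the experts as the leaves of a binary tree of sigmoid gates and centers each gate on the traffic that reaches it. Centering is meant to balance the load, and assigning subtrees to devices is meant to keep each token's experts together.

**Limitations of per-token guarantees.** Fu et al. prove that a token stays on one device if the routing mass that its upper gates leak is smaller than its $K$-th largest leaf mass. Both quantities shrink as the gates sharpen, so this does not tell us how many tokens stay. Their experiments leave the question open too. With linear gates, the normalized tree distance between co-selected experts falls from the random value $0.817$ to $0.710$–$0.718$ on three datasets, and it does not fall on a fourth.

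In a confident router, the second-best expert is reached by reversing the decision with the smallest margin. A token therefore leaves its device when its smallest margin occurs near the root. For independent, identically distributed margins, this probability follows from symmetry. Learned margins can be strongly dependent, since every node has its own direction and the depth may exceed the dimension. We show that anchoring limits the effect of all such dependence to logarithmic factors.

**Our contributions.**

1. **Margins** (Section 4.1). We prove dimension-free bounds on the smallest margin along a path of repeated centroid cuts. They include a bound for the rare tokens near a prescribed hyperplane.
2. **Communication** (Section 4.2). We bound the probability of contacting several devices, from above and below, in terms of the temperature share $\rho$.
3. **Sharpness** (Section 4.3). A router on an interval attains the upper bound, and a router on a triangle attains the lower bound. For two devices and top-2 routing, this determines the best and worst cases up to constants.

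## 2 Background and Related Work

Trees of soft gates go back to Jordan and Jacobs (1994). The closest result to ours is the per-token bound of Fu et al. (2026, Section 4.4) described above. Their balance analysis observes that arrival laws are log-concave and applies the inequality of Grünbaum (1960) at each node. We start from the same two facts. The stability of Grünbaum's inequality under approximate centering appears in Bertsimas and Vempala (2004). We know of no earlier two-sided bound on the communication of such a router.

Other MoE systems obtain locality by restricting or penalizing the selected set (Chen et al., 2022; DeepSeek-AI, 2024; Xue et al., 2026). Rastegar (2026) relates the low-temperature limit of a flat router to the input mass near its decision boundaries. We also use boundary mass, but we must control how the boundaries at different depths overlap.

Following the less preferred side of a nearby boundary is a familiar idea in nearest-neighbor search, for example in spill trees (Liu et al., 2004) and multi-probe hashing (Lv et al., 2007). Dasgupta and Sinha (2013) bound the probability that a partition tree separates a query from its neighbor. Their analysis uses random directions, whereas ours are arbitrary. Our upper bound tracks a Hellinger affinity along a filtration, an idea going back to Kakutani (1948).

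## 3 Setting: Anchored Tree Routing

The tree has depth $D\ge2$ and $E=2^D$ leaves. An internal node $u$ has children $u+$ and $u-$ and a logit $z_u(x)=W_u^\top x-a_u$, where $a_u$ is its anchor. With $\sigma$ the sigmoid, the masks are
$$m_{\rm root}=1,\qquad m_{u\pm}(x)=m_u(x)\,\sigma(\pm z_u(x)).$$
The router selects the $K$ leaves with the largest masks, where $2\le K\le E$ and ties are broken arbitrarily.

**Arrival laws and temperatures.** For a random token $X$, put $q_u=\mathbb E\,m_u(X)$. The arrival law at $u$ is
$$\mathbb P_u(S)=\mathbb E[m_u(X);X\in S]/q_u .$$
Let $s_u$ be the standard deviation of $z_u$ under $\mathbb P_u$.

**Assumption 3.1 (Anchored router with level temperatures).** The token $X$ has a log-concave density on $\mathbb R^{d_{\rm in}}$. There are $\tau_0,\dots,\tau_{D-1}>0$ and $\kappa\ge1$ such that every node $u$ of depth $i<D$ satisfies
$$|\mathbb E_u z_u|\le s_u/10,\qquad 1\le\tau_i s_u\le\kappa .$$

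The first condition allows for error in a moving-average anchor. The second says that gates on one level have comparable spread. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Communication.** Fix $1\le r<D$ and place each depth-$r$ subtree on its own device. Let $N_r(x)$ be the number of devices holding a selected expert. We use the following notation.

| Symbol | Definition |
|---|---|
| $\chi_{r,K}=\mathbb P(N_r(X)>1)$ | Crossing probability |
| $A=\sum_{i<r}\tau_i$ | Temperature above the device boundary |
| $\Theta=\sum_{i<D}\tau_i$ | Total temperature |
| $\rho=A/\Theta$ | Temperature share |
| $\lVert\xi\rVert=(\mathbb E\xi^2)^{1/2}$ | Root mean square of a random variable |

The expected number of extra token copies, $\mathbb EN_r-1$, lies between $\chi_{r,K}$ and $(K-1)\chi_{r,K}$.

**Two paths.** The *greedy path* of $x$ always takes the more probable child. Its margin $\gamma_i(x)$ is the absolute logit at depth $i$.

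The *sampled path* $U_0,\dots,U_D$ moves from $u$ to $u\pm$ with probability $\sigma(\pm z_u(X))$. Its signed margin is $Z_i=\pm z_{U_i}(X)$, with the sign of the child taken. Given $U_i=u$, the token has law $\mathbb P_u$, and $Z_0,\dots,Z_{i-1}$ are affine functions of it.

## 4 Theoretical Analysis

Assumption 3.1 holds throughout this section. All proofs are in Appendix A.

### 4.1 The smallest margin along a path

**Theorem 4.1 (Smallest margin).** Let $G$ be a nonempty set of levels, $b=\sum_{j\in G}\tau_j$ and $M_G=\min_{j\in G}Z_j$.

(a) For every $t>0$,
$$\mathbb P(M_G>t)\le C\exp(-c\sqrt{tb}).$$

(b) Let $0<\beta\le1$, and let $y$ be a nonconstant affine function with $\|y(X)\|\ge1/(\beta b)$. Then
$$\mathbb P\bigl(|y(X)|<2M_G\bigr)\le C\beta\log(\mathrm e/\beta).$$

Both statements also hold for hard trees, in which $\sigma(z)$ is replaced by $\mathbf 1\{z>0\}$.

**Interpretation.** At each node, the tokens with no small margin so far form a convex set. If the next cut passes through this set, some of them receive a small margin. If the cut misses the set, anchoring separates it from a constant fraction of the arriving traffic, which cannot happen too often. A single potential function accounts for both cases.

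### 4.2 Communication from the temperature share

For $0<\lambda\le1$, write
$$\Psi_r(\lambda)=\lambda\min\{\log(\mathrm er/\lambda),\ \log^2(\mathrm e/\lambda)\}.$$

**Theorem 4.2 (Communication law).**

(a) At all temperatures,
$$\chi_{r,2}\le C\,\Psi_r(\rho)+8DA.$$

(b) There is $c_0=c_0(\kappa)\in(0,1]$ such that the confidence condition
$$D\,\Theta\log(\mathrm e/\rho)\le c_0\tag{1}$$
implies, for every $K\ge2$,
$$\chi_{r,K}\ge\frac{c\,\rho}{\log(\mathrm e/\rho)}.$$

Under (1) we have $DA\le\rho$, and therefore
$$\frac{c\,\rho}{\log(\mathrm e/\rho)}\ \le\ \chi_{r,2}\ \le\ C\rho\log\frac{\mathrm er}{\rho}.\tag{2}$$

**Theorem 4.3 (Top-$K$ routing).** Suppose that $\{r,\dots,D-1\}$ contains $g\ge K-1$ disjoint sets of levels, each of total temperature at least $b$, where $b\ge A$. Then
$$\chi_{r,K}\le \frac{Cg}{g-K+2}\,\Psi_r(A/b)+8D\Theta .$$

**Corollary 4.4 (Equal temperatures).** If $\tau_0=\dots=\tau_{D-1}\le c_0D^{-3}$, then for all $r$ and $K$,
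$$\frac{c\,r}{D\log(\mathrm eD/r)}\le\chi_{r,K}\le\frac{CKr\log(\mathrm eD)}{D}.$$
Moreover, the number $\Delta$ of levels from the two heaviest leaves to their lowest common ancestor satisfies
$$cD\le\mathbb E\Delta\le(1-c)D+1 .$$

Two random distinct leaves have mean distance greater than $D-1$. A deep, uniformly confident router thus reduces tree distance by a constant fraction, and it cannot reduce it to $o(D)$.

**Implication for BRANCH-MoE.** Multiplying all temperatures by one factor leaves $\rho$ unchanged. Locality depends on how confident the upper gates are *relative to the lower gates*.

This ratio can be set by design. Standardize each node's score under its arrival law, as in batch normalization (Ioffe and Szegedy, 2015), and divide by a prescribed $\tau_i$. Assumption 3.1 then holds for log-concave inputs with $\kappa=1$, whatever directions are learned. Consider two devices and top-2 routing under (1). A crossing probability of at most $\varepsilon\le1/2$ is guaranteed by $\rho\le c\varepsilon/\log(1/\varepsilon)$, and it requires $\rho\le C\varepsilon\log(1/\varepsilon)$.

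Anchoring is needed for both bounds. For bounded inputs and any spreads, moving the upper thresholds far outside the support gives $\chi_{r,2}=0$. Moving the lower thresholds instead gives $\chi_{r,2}=1$.

### 4.3 Sharpness

Suppose that $X$ is standard Gaussian, level $i$ reads coordinate $i$ with an exact anchor, and all spreads are equal. Then $\chi_{r,2}=r/D=\rho$ by symmetry. Dependent margins can move this value by a logarithm in either direction.

**Theorem 4.5 (Both logarithms are necessary).** For every $D\ge4$ there are routers with exact anchors, $\kappa=1$, $r=1$ and arbitrarily small $\Theta$ with each of the following properties.

(a) The input is uniform on an interval, $\rho=1/(1+(D-1)2^{D-1})$, and $\chi_{1,2}\ge c\rho\log(\mathrm e/\rho)$.

(b) The input is uniform on a triangle, the temperatures are equal, and $\chi_{1,2}\le C\rho/\log(\mathrm e/\rho)$.

(c) The input is uniform on an interval, the temperatures are equal, and $\chi_{1,K}\ge cK/D$ for $2\le K\le D$.

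Parts (a) and (b) show that neither side of (2) can be improved for $r=1$. Part (c) shows that the linear dependence on $K$ in Corollary 4.4 is correct up to the logarithm.

**Conclusion and limitations.** For a confident anchored tree, the temperature share determines top-2 communication up to logarithmic factors. Sharpness is proved for two devices. For $2^r$ devices, we do not know whether the $r$ inside the logarithm in (2) can be removed. We do not claim that condition (1) is the weakest possible. The analysis covers a frozen linear router with log-concave inputs and no capacity limit. We report no experiments, and the constants are too loose to predict measurements at depth four. The results do suggest measuring the logit spread at each level when a trained router shows no locality.

## A Proofs

### A.1 Preliminaries

Products of log-concave functions are log-concave. Since $\sigma$ is log-concave, so is every $\mathbb P_u$, and so is its conditioning on a convex set. We use two consequences of Prékopa (1973) for a law with a log-concave density. A nonconstant affine function has a log-concave density, and $a\mapsto\mathbb P(Y>a)$ is log-concave for every concave function $Y$.

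Let $\xi$ be a real random variable with log-concave density $p$ and standard deviation $s$. We use the following facts.

- **(F1)** $p\le1/s$ and $\mathbb P(\xi\ge\mathbb E\xi)\ge1/\mathrm e$ (Lovász and Vempala, 2007, Section 5).
- **(F2)** $\mathbb P(|\xi|>a\|\xi\|)\le\mathrm e^{1-a}$ for $a>0$ (ibid.).
- **(F3)** $\mathbb P(|\xi|\le a)\le Ca/\|\xi\|$ for $a>0$ (Carbery and Wright, 2001, degree one).
- **(F4)** $p(x)\ge(c/s)\min\{\mathbb P(\xi<x),\mathbb P(\xi>x)\}$ (Bobkov, 1999).

**Lemma A.1 (One gate).** Fix an internal node $u$ and write $z=z_u$, $s=s_u$. Let $t>0$, and let $S$ be convex with $\mathbb P_u(S)>0$.

(a) $\mathbb E_uz^2\le2s^2$, and $\mathbb P_u(\pm z>s/100)\ge1/4$ for both signs.

(b) With $k^2=\mathbb E_u[z^2\mid S]$,
$$\mathbb P_u(|z|\le t\mid S)\ge c\,(t/k)\min_\pm\mathbb P_u(\pm z>t\mid S).$$

(c) If $\mathbb P_u(S)\ge7/8$ and $t\le s/100$, then $\mathbb P_u(S\cap\{|z|\le t\})\ge ct/s$.

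*Proof.* Part (a) follows from $|\mathbb E_uz|\le s/10$ and (F1), since $1/\mathrm e-0.11>1/4$. For (b), apply (F4) to the law of $z$ given $S$ and integrate over $[-t,t]$. In (c), part (a) gives $k^2\le3s^2$ and $\mathbb P_u(\pm z>t\mid S)\ge1/8$, so (b) applies. ∎

### A.2 Proof of Theorem 4.1

We use only three properties of the gate: it is log-concave, $\sigma(z)+\sigma(-z)=1$ for $z\ne0$, and $\sigma(z)\ge1/2$ for $z>0$. The proof therefore covers hard trees.

Fix $t>0$, a convex set $S_{\rm root}$ and a weight $w:\mathbb R^{d_{\rm in}}\to(0,1]$. Let $S_u$ consist of those $x\in S_{\rm root}$ whose signed logit exceeds $t$ at every level of $G$ on the path to $u$. This set is convex. Put
$$f_u=\mathbb P_u(S_u),\qquad H_u=\mathbb E_uw,\qquad \Phi_u=q_u\sqrt{f_uH_u}.$$
We have $q_uf_u=\mathbb E[m_u;S_u]$ and $q_uH_u=\mathbb E[m_uw]$. Hence Cauchy–Schwarz gives $\Phi_{u+}+\Phi_{u-}\le\Phi_u$ at every internal node.

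**Lemma A.2 (Potential drop).** Suppose that the depth of $u$ lies in $G$ and $f_u>0$. Put
$$\pi_\pm=\mathbb E_u[\sigma(\pm z_u)w]/H_u,\qquad \pi=\min_\pm\pi_\pm,\qquad k^2=\mathbb E_u[z_u^2\mid S_u].$$
Then
$$\Phi_u-\Phi_{u+}-\Phi_{u-}\ge c\,\pi\min\{1,t/k\}\,\Phi_u .$$

*Proof.* Let $\alpha_\pm=\mathbb P_u(\pm z_u>t\mid S_u)$ and $\alpha_0=1-\alpha_+-\alpha_-$. Then $\Phi_{u\pm}\le\sqrt{\alpha_\pm\pi_\pm}\,\Phi_u$, and
$$1-\sum_\pm\sqrt{\alpha_\pm\pi_\pm}=\frac{\alpha_0}2+\frac12\sum_\pm(\sqrt{\alpha_\pm}-\sqrt{\pi_\pm})^2 .$$
If one of $\alpha_\pm$ is at most $\pi/4$, the right side is at least $\pi/8$. Otherwise Lemma A.1(b) gives $\alpha_0\ge c\pi t/k$. ∎

**Proof of part (a).** Take $w=1$ and $S_{\rm root}=\mathbb R^{d_{\rm in}}$. Lemma A.1(a) gives $\pi\ge1/8$. We may assume that $\lambda:=\sqrt{tb}\ge1$. If $t\tau_j>\lambda$ for some $j\in G$, then (F2) already gives $\mathbb P(Z_j>t)\le\mathrm e^{1-c\lambda}$. So assume that $t\tau_j\le\lambda$ for all $j\in G$.

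Call a node *live* if $f_v\ge\mathrm e^{-\lambda}$ holds at the node and at all its ancestors. At a live node, integrating (F2) gives
$$k\le Cs_u\log(\mathrm e/f_u)\le Cs_u\lambda .$$
By Lemma A.2, the sum of $\Phi_u$ over live nodes is multiplied by at most $1-ct\tau_j/\lambda$ at each level $j\in G$. It starts at one and never increases, so at the leaves it is at most $\mathrm e^{-c\lambda}$.

Since $q_uf_u\le\Phi_u$, live leaves contribute at most $\mathrm e^{-c\lambda}$ to $\mathbb P(M_G>t)$. Every other path has a first node $v$ that is not live. These nodes form an antichain, so they contribute at most $\sum_vq_vf_v\le\mathrm e^{-\lambda}$. ∎

**Proof of part (b).** We first prove a bound at one scale. Suppose that $\min\{1,t/\|y(X)\|\}\le\delta\le1$, and put $L=\log(\mathrm e/\delta)$. We claim that
$$\mathbb P(|y(X)|\le4t,\ M_G>t)\le\frac{C\delta L^2}{(tb)^2}.\tag{3}$$

Take $S_{\rm root}=\{|y|\le4t\}$ and $w=V(|y|)$, where
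$$V(a)=\min\{1,\max\{\delta,t/a\}\}.$$
For a node $u$, write $n_u=(\mathbb E_uy^2)^{1/2}$ and $h_u=V(n_u)$. In particular $h_{\rm root}=\delta$.

*Step 1: three estimates at a node.* We show that
$$H_u\le CLh_u,\qquad \mathbb E_u[\sigma(\pm z_u)w]\ge ch_u,\qquad \mathbb E_u[z_u^2;|y|\le4t]\le Cs_u^2h_u.\tag{4}$$

The first is trivial if $t\ge n_u$. Otherwise (F3) gives
$$H_u=\delta+\int_\delta^1\mathbb P_u(|y|<t/a)\,da\le\delta+C\frac t{n_u}\log\frac1\delta\le CLh_u.$$

For the second, the event $\{\pm z_u>0,\ |y|\le3n_u\}$ has probability at least $1/4-1/9$. On it, $\sigma(\pm z_u)w\ge h_u/6$.

For the third, let $\mathbb P^\pm$ have density proportional to $\max\{\pm z_u,0\}^2$ with respect to $\mathbb P_u$. This law is log-concave, and its normalizing constant is at most $2s_u^2$. By (F3), there is $c'>0$ with $\mathbb P_u(|y|\le c'n_u)\le1/8$. Thus
$$\mathbb P_u(\pm z_u>s_u/100,\ |y|>c'n_u)\ge1/8,$$
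which gives $\mathbb E^\pm y^2\ge cn_u^2$. Applying (F3) under $\mathbb P^\pm$ yields
$$\mathbb P^\pm(|y|\le4t)\le C\min\{1,t/n_u\}\le Ch_u.$$
Multiply by the normalizing constants and add the two signs.

*Step 2: the drop controls the surviving mass.* Let $u$ have depth $j\in G$ and $f_u>0$. Define $f_u'\le f_u$ by
$$q_uf'_u=q_{u+}f_{u+}+q_{u-}f_{u-}.$$
Then $f_u'\le\mathbb P_u(S_u\cap\{|z_u|>t\})$. The third estimate in (4), combined with Cauchy–Schwarz and with Chebyshev's inequality respectively, gives
$$t\tau_jf_u'\le C\sqrt{f_uh_u},\qquad (t\tau_j)^2f_u'\le Ch_u\le CH_u.\tag{5}$$
By (4), Lemma A.2 applies with $\pi\ge ch_u/H_u$ and $k^2\le Cs_u^2h_u/f_u$. Hence
$$\Phi_u-\Phi_{u+}-\Phi_{u-}\ge cq_u\sqrt{\frac{h_u}{H_u}}\,\min\bigl\{\sqrt{f_uh_u},\ t\tau_jf_u\bigr\}\ge\frac{c\,t\tau_j}{\sqrt L}\,q_uf_u'.\tag{6}$$
When $f_u=0$, (5) and (6) hold trivially.

*Step 3: summation over levels.* Let $F_j$ be the sum of $q_uf_u$ over nodes of depth $j$. This sequence is nonincreasing, and $F_D$ is the left side of (3). At every depth,
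$$\sum_uq_uH_u=\bar H:=\mathbb Ew(X)\le CL\delta .$$
The sum of $\Phi_u$ at depth $j$ is at most $\sqrt{F_j\bar H}$. Telescoping (6) and summing (5) give
$$\sum_{l\in G,\ l\ge j}t\tau_lF_{l+1}\le C\sqrt{L\bar HF_j}\quad\text{for all }j,\qquad (t\tau_j)^2F_{j+1}\le C\bar H\quad\text{for }j\in G.\tag{7}$$

Assume $F_D>0$. For $a=4^pF_D$ with $p=0,1,\dots$, let
$$G_a=\{j\in G:\ a\le F_{j+1}<4a\}.$$
These sets partition $G$. If $j$ is the first element of $G_a$, the second bound in (7) gives $t\tau_j\le C\sqrt{\bar H/a}$. The first bound, applied at $j+1$, shows that the other elements of $G_a$ have $\sum t\tau_l\le C\sqrt{L\bar H/a}$. Summing over $p$ gives $tb\le C\sqrt{L\bar H/F_D}$. This proves (3).

*Step 4: summation over scales.* Put $\ell=\log(\mathrm e/\beta)$ and $t_p=2^p\ell/b$. By (F3), $\mathbb P(|y|\le2t_0)\le C\beta\ell$.

If $2t_0<|y|<2M_G$, then $|y|\le4t_p$ and $M_G>t_p$ for some $p\ge0$. Apply (3) with $t=t_p$ and $\delta=\min\{1,2^p\ell\beta\}$. Since $\delta\ge\beta$, we have $L\le\ell$, and the bound is at most $C2^{-p}\beta\ell$. Summing over $p$ completes the proof. ∎

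### A.3 From margins to selected experts

Write $\gamma^{\rm up}=\min_{i<r}\gamma_i$ and $\gamma^{\rm low}=\min_{j\ge r}\gamma_j$.

**Lemma A.3.** (a) If $K-1$ levels $j\ge r$ have $\gamma_j\le\gamma^{\rm up}-D$, then $N_r=1$.

(b) If $D\le\gamma^{\rm up}\le\gamma^{\rm low}-D$, then $N_r>1$.

*Proof.* A leaf whose path first leaves the greedy path at level $j$ has mass at most $\mathrm e^{-\gamma_j}$. Let $e_j$ be the leaf that leaves at level $j$ and takes the preferred child thereafter. Its mass is at least $2^{-D}\mathrm e^{-\gamma_j}>\mathrm e^{-\gamma_j-D}$. The greedy leaf has mass greater than $\mathrm e^{-D}$.

In (a), the greedy leaf and $K-1$ leaves $e_j$ share a device, and each has mass greater than $\mathrm e^{-\gamma^{\rm up}}$. They outweigh every leaf on the other devices.

In (b), the greedy leaf has mass at least $1-D\mathrm e^{-D}>1/2$, so it is the heaviest. Every other leaf on its device has mass at most $\mathrm e^{-\gamma^{\rm low}}$. This is less than the mass of $e_i$, where $i<r$ attains $\gamma^{\rm up}$. ∎

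All signed margins are positive exactly when the sampled path is greedy, up to a null set. Thus, for Borel $\mathcal A\subset(0,\infty)^D$,
$$\mathbb P(Z\in\mathcal A)=\mathbb E\Bigl[\prod_i\sigma(\gamma_i);\ \gamma\in\mathcal A\Bigr].$$
It follows that
$$\mathbb P(Z\in\mathcal A)\le\mathbb P(\gamma\in\mathcal A),\qquad\text{and}\qquad \mathbb P(\gamma\in\mathcal A)\le2\,\mathbb P(Z\in\mathcal A)\ \text{ if }\mathcal A\subset(D,\infty)^D.\tag{8}$$

If $i$ is the first level with $\gamma_i\le2D$, the greedy node at depth $i$ has mask at least $1/2$. By (F1), this event has probability at most $2\sum_uq_u\mathbb P_u(|z_u|\le2D)\le8D\tau_i$, where the sum is over depth $i$. Hence
$$\mathbb P\Bigl(\min_{i<k}\gamma_i\le2D\Bigr)\le8D\sum_{i<k}\tau_i\qquad(1\le k\le D).\tag{9}$$

### A.4 Proofs of Theorems 4.2(a) and 4.3

Let $G\subset\{r,\dots,D-1\}$ have total temperature at least $b\ge A$, and put $\lambda=A/b$. We claim that
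$$\mathbb P\Bigl(\min_{i<r}|Z_i|<2M_G\Bigr)\le C\Psi_r(\lambda).\tag{10}$$

For $i<r$, condition on $U_i=v$. The subtree at $v$, with input law $\mathbb P_v$, satisfies Assumption 3.1. Apply Theorem 4.1(b) with $y=z_v$ and $\beta_i=\tau_i/b$. By a union bound and concavity, the probability in (10) is at most
$$C\sum_{i<r}\beta_i\log(\mathrm e/\beta_i)\le C\lambda\log(\mathrm er/\lambda).$$
By (F1) and Theorem 4.1(a), it is also at most $4At+C\mathrm e^{-c\sqrt{tb}}$ for every $t>0$. Taking $t=C'\log^2(\mathrm e/\lambda)/b$ with $C'$ large gives the other half of (10).

*Theorem 4.2(a).* Since $\Psi_r(\rho)\ge\rho$, we may assume $\rho\le1/2$. Take $G=\{r,\dots,D-1\}$ and $b=\Theta-A$. Then $\rho\le\lambda\le2\rho$, so $\Psi_r(\lambda)\le2\Psi_r(\rho)$.

If $N_r>1$ and $\gamma^{\rm up}>2D$, Lemma A.3(a) gives
$$\gamma^{\rm low}>\gamma^{\rm up}-D>\gamma^{\rm up}/2>D.$$
By (8) and (10), this has probability at most $C\Psi_r(\rho)$. By (9), the event $\gamma^{\rm up}\le2D$ has probability at most $8DA$. ∎

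*Theorem 4.3.* By (9), all margins exceed $2D$ outside an event of probability at most $8D\Theta$. Suppose that they do and that $N_r>1$. By Lemma A.3(a), at least $g-K+2$ of the $g$ sets $G$ satisfy $\min_{j\in G}\gamma_j>\gamma^{\rm up}/2$. For each set, (8) and (10) bound the probability that this holds with all margins above $2D$ by $C\Psi_r(A/b)$. Markov's inequality for the number of such sets finishes the proof. ∎

### A.5 Proof of Theorem 4.2(b)

Put $Y=\min_{i<r}Z_i$, $\ell=\log(\mathrm e/\rho)$ and $t=\eta/(\Theta\ell)$. The constant $\eta\le1/100$ is chosen below. Then $t\le s_u/100$ at every internal node. Condition (1) gives $t\ge\eta D/c_0$. By choosing $c_0$ after $\eta$, we may therefore assume that $t/D$ exceeds any given constant.

*Step 1: an upper margin is small often enough.* For $a\ge1$ and $u$ of depth $i$, (F1) gives
$$\mathbb P(Z_i\le a\mid U_i=u)\le\mathbb P_u(|z_u|\le a)+\mathbb E_u\mathrm e^{-|z_u|}\le4a\tau_i .$$
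Hence
$$\mathbb P(Y\le a)\le4aA\qquad(a\ge1).\tag{11}$$

For $u$ of depth $i<r$, let $S_u$ be the convex set on which all signed logits on the path to $u$ exceed $t$. By (11), summing over depth $i$,
$$\sum_uq_u(1-\mathbb P_u(S_u))\le4tA\le1/16 .$$
So the nodes with $\mathbb P_u(S_u)\ge7/8$ have total mass at least $1/2$. Lemma A.1(c) then gives
$$\mathbb P(Z_0,\dots,Z_{i-1}>t,\ |Z_i|\le t)\ge c_1t\tau_i,$$
where $c_1>0$ does not depend on $\eta$. These events are disjoint, and each implies $Y\le t$. Using (11) with $a=D$ and taking $t/D$ large, we obtain
$$\mathbb P(D<Y\le t)\ge c_1tA-4DA\ge c_1tA/2.\tag{12}$$

*Step 2: a lower margin is rarely small as well.* Let $V(a)=t/\max\{t,a\}$ for real $a$. Fix $u$ of depth $j\ge r$. Given $U_j=u$, the variable $Y$ is a minimum of nonconstant affine functions of the token. It is therefore concave and has no atoms. We claim that
$$\mathbb P(0<Y\le t,\ Z_j\le2t\mid U_j=u)\le Ct\tau_j\,\mathbb E_uV(Y).\tag{13}$$

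Put $\phi=\mathrm e^{-|z_u|/t}$. Since $t\ge1$, the probability that $Z_j\le2t$, given the token and $U_j=u$, is at most $\mathrm e^2\phi$. By (F1), $\mathbb E_u\phi\le2t/s_u$. Choose $y_*$ with $\mathbb P_u(Y\le y_*)=1/8$, so that $\mathbb E_uV(Y)\ge V(y_*)/8$. If $y_*\le t$, then $V(y_*)=1$ and (13) follows.

Suppose that $y_*>t$. Let $\tilde{\mathbb P}$ be the log-concave law with density $\phi/\mathbb E_u\phi$ with respect to $\mathbb P_u$, and let $R(a)=\tilde{\mathbb P}(Y>a)$. Lemma A.1(c), applied to the convex set $\{Y>y_*\}$, gives $R(y_*)\ge c$. By log-concavity of $R$,
$$R(t)\ge R(0)^{1-t/y_*}R(y_*)^{t/y_*}\ge R(0)\,c^{t/y_*}.$$
Thus $\tilde{\mathbb P}(0<Y\le t)\le Ct/y_*=CV(y_*)$. Multiplying by $\mathrm e^2\,\mathbb E_u\phi$ proves (13).

*Step 3: conclusion.* Averaging $\mathbb E_uV(Y)$ over the nodes of depth $j$ gives $\mathbb EV(Y)$. By (11),
$$\mathbb EV(Y)=\int_0^1\mathbb P(Y<t/a)\,da\le\int_0^1\min\{1,4tA/a\}\,da\le4tA\log\frac{\mathrm e}{tA}.$$
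Since $tA=\eta\rho/\ell$, the last logarithm is at most $\ell\,(2+\log(1/\eta))$. Sum (13) over $j\ge r$ and use $t\Theta=\eta/\ell$ to get
$$\mathbb P\Bigl(0<Y\le t,\ \min_{j\ge r}Z_j\le2t\Bigr)\le C\eta\,(2+\log(1/\eta))\,tA .$$
Choose $\eta$ so that the right side is at most $c_1tA/4$. By (12) and (8),
$$\mathbb P(D<\gamma^{\rm up}\le t,\ \gamma^{\rm low}>2t)\ge\frac{c_1tA}4=\frac{c_1\eta\,\rho}{4\ell}.$$
On this event $N_r>1$, by Lemma A.3(b). ∎

### A.6 Proof of Corollary 4.4

Let $\tau$ be the common temperature. Here $\rho=r/D$, and (1) holds because $\log(\mathrm eD)\le D$. Theorem 4.2(b) gives the lower bound.

The upper bound is trivial if $8Kr>D$. Otherwise apply Theorem 4.3 with $g=2K-3$ sets of $\lfloor(D-r)/g\rfloor\ge D/(8K)$ levels each, and with $b=D\tau/(8K)$. Then $g/(g-K+2)\le2$, $A/b=8Kr/D$ and $D\Theta\le1/D$, which gives the claim.

Finally, $\mathbb E\Delta=1+\sum_{r=1}^{D-1}\chi_{r,2}$. The terms with $r\ge D/2$ are at least $c$. By Theorem 4.2(a), $\chi_{r,2}\le C\rho\log^2(\mathrm e/\rho)$, so the terms with $r\le cD$ are at most $1/2$. ∎

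### A.7 Proof of Theorem 4.5

We construct hard trees in which a logit $z_u$ at depth $i$ has mean zero and standard deviation $1/\tau_i$ on its cell.

To obtain a soft router, fix $\varepsilon>0$ and proceed from the root. Let $z_u^\varepsilon$ be the increasing affine function of $z_u$ with mean zero and standard deviation $1/(\varepsilon\tau_i)$ under its soft arrival law. This router has exact anchors, $\kappa=1$ and the same $\rho$.

As $\varepsilon\to0$, we have $\varepsilon z_u^\varepsilon\to z_u$ by induction on depth. Indeed, convergence at the ancestors makes the mask converge almost everywhere to the indicator of the cell, so the first two moments converge too. Consequently, $-\varepsilon\log m_e^\varepsilon(x)$ tends to the *cost* of leaf $e$. This is the sum of $|z_u(x)|$ over the nodes at which the path to $e$ takes the nonpreferred child.

By Lemma A.3 and Fatou's lemma, every limit point of $\chi_{1,2}$ lies between the hard-tree probabilities $\mathbb P(\gamma_0<\gamma^{\rm low})$ and $\mathbb P(\gamma_0\le\gamma^{\rm low})$. It suffices to estimate these.

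**Proof of part (a).** Let $X$ be uniform on $[-1,1]$ and cut every cell at its midpoint. Take $\tau_0=2^{1-D}$ and $\tau_j=1$ for $j\ge1$. For $0<|x|<2^{-D}$ and $1\le j<D$,
$$\gamma_0=\sqrt3\,2^{D-1}|x|<\sqrt3/2<\sqrt3\,(1-2^j|x|)=\gamma_j .$$
These tokens have probability $2^{-D}\ge c\rho\log(\mathrm e/\rho)$. ∎

**Proof of part (b).** Let $(x,y)$ be uniform on the triangle with vertices $(0,0)$ and $(1,\pm1)$, which has area one. Take all $\tau_i=1$. The root logit is $\sqrt6\,y$. We describe the upper half $T_0$ and use its mirror image below. The plan is to cover most of the root boundary by the tips of wedges, where all later margins are small.

Put
$$n=\lfloor\tfrac12\log_2D\rfloor,\qquad \bar n=n+12,\qquad \omega_k=(1-k/\bar n)^2,\qquad \theta_k=1-\omega_{k+1}/\omega_k .$$
For $k<n$ we have $\theta_k\le2/(\bar n-k)\le1/6$, and hence $\omega_k\theta_k^2\le4/\bar n^2$.

*The wedges.* Suppose that $k<n$ and that $T_k$ has vertices $(1-\omega_k,0)$, $(1,0)$ and $(1,h_k)$, starting from $h_0=1$. Translate and rescale the axes so that its vertices become $(0,0)$, $(1,0)$ and $(1,1)$. This preserves centroids and standardized logits.

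Cut along the line through $(\theta_k,0)$ and the centroid $(2/3,1/3)$. Its slope is $v_0=1/(2-3\theta_k)\in[1/2,2/3]$. The lower piece is $T_{k+1}$, with
$$h_{k+1}=(1-\theta_k)v_0h_k\in[h_k/2,\,h_k].$$
In particular, $D^{-1/2}\le h_k\le1$ for all $k\le n$.

The upper piece $Q_k$ is a truncated wedge with apex $(-\alpha,-\alpha)$, where $\alpha=\theta_k/(1-3\theta_k)\le2\theta_k\le1/3$. In the coordinates $(x,y)=(p-\alpha,\ pv-\alpha)$,
$$Q_k=\{v_0\le v\le1,\ \alpha/v\le p\le1+\alpha\},$$
and the area element is $p\,dp\,dv$. Make every later cut inside $Q_k$ along the line through the apex and the current centroid. Inside $T_n$, use arbitrary centroid cuts. Each of these pieces has at least $D-n-1\ge D/2$ levels remaining.

*Crossings inside $Q_k$.* The later cells are intervals of $v$, and each later logit is a multiple of $p(v-v_*)$ for some $v_*$. So the smallest later margin has the form $p\,\psi(v)$. Every ray of $Q_k$ contains the range $2/3\le p\le1$. Theorem 4.1(a), applied to the uniform law on $Q_k$, therefore gives
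$$\operatorname{Leb}\{v:\psi(v)>t\}\le C\mathrm e^{-c\sqrt{tD}},\qquad \int\psi(v)\,dv\le C/D .$$

In the rescaled coordinates, the root margin is at least $h_ky$. Thus $\gamma_0\le\gamma^{\rm low}$ requires $h_ky\le p\,\psi(v)$. The rays with $\psi(v)>h_k/4$ have total area at most $C\exp(-cD^{1/4})$. On the other rays, we use $p\le2(y+\alpha)$ to see that this condition forces
$$y\le4\alpha\psi(v)/h_k\le\alpha,\qquad p\le4\alpha .$$
Along a ray, $dp\le2\,dy$. These points therefore have rescaled area at most
$$\frac{32\alpha^2}{h_k}\int\psi(v)\,dv\le\frac{C\theta_k^2}{h_kD}.$$
Undoing the rescaling multiplies areas by $\omega_kh_k$. Hence $Q_k$ contributes at most $C/(\bar n^2D)+C\exp(-cD^{1/4})$.

*Crossings inside $T_n$.* Under the uniform law on $T_n$, the root logit has root mean square $h_n$. Theorem 4.1(b) applies with $\beta=2/(h_nD)\le1$. It bounds the conditional probability of $\gamma_0\le\gamma^{\rm low}$ by $C\log D/(h_nD)$. The area of $T_n$ is $72h_n/\bar n^2$, so its contribution is at most $C\log D/(\bar n^2D)$.

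Adding the pieces and using $\bar n\asymp\log D$, we get
$$\mathbb P(\gamma_0\le\gamma^{\rm low})\le\frac{C}{D\log D}.$$
Since $\rho=1/D$, this is the claim. ∎

**Proof of part (c).** Let $X$ be uniform on $[0,1]$, use midpoint cuts, and take all $\tau_j=1$. Then $\gamma_j=2\sqrt3\,d_j$, where $d_j=|\{2^jX\}-1/2|$ and braces denote the fractional part. Choose the integer $p\ge3$ with
$$\frac{K-1}{16D}<2^{-p}\le\frac{K-1}{8D}.$$

Condition on $d_0\le2^{-p}$, an event of probability $2^{1-p}$. For $1\le j\le p-2$ we have $d_j\ge1/4$. For $j\ge p-1$, the fractional part $\{2^jX\}$ is uniform. The expected number of levels $j\ge1$ with $d_j\le2^{-p}$ is therefore at most $D2^{1-p}\le(K-1)/4$. With conditional probability at least $3/4$, there are at most $K-2$ such levels.

A path that takes a nonpreferred child twice makes the second choice in a cell that does not contain $X$. That choice costs at least $\sqrt3>\gamma_0$. So, on the event just described, at most $K-1$ leaves of the greedy half have cost at most $\gamma_0$. The other half contains a leaf of cost $\gamma_0$, and almost surely the greedy leaf is the only leaf of cost zero. Both halves are therefore selected once $\varepsilon$ is small. Fatou's lemma gives
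$$\liminf_{\varepsilon\to0}\chi_{1,K}\ge\tfrac34\cdot2^{1-p}\ge cK/D .\qquad∎$$
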